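\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\des}{\mathrm{des}}
\newcommand{\rmin}{\rho_{d,\min}}
\newcommand{\Flow}{\underline{F}_T}
\newcommand{\ju}{\mathrm{j}}

\title{\LARGE \bf
A Short Stability Proof for Funnel Control of Underactuated\\
Surface Vehicles under Bounded Lateral Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the stability theorem of Lapandi\'c, Verginis,
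Dimarogonas and Wahlberg for funnel control of an underactuated unmanned
surface vehicle (USV) with saturated thrust and rudder. Suppose that the
errors start inside their funnels with the reference ahead of the vehicle,
that the thrust stays above a positive level, and that the actuator limits
dominate the uncertain terms along the solution. Suppose also, as the
original proof does, that the lateral force is bounded. Then the errors never
leave the funnels and the closed-loop signals are bounded. Our proof applies
one sign test to five scalar signals. It needs no ultimate boundedness
theorem and no case analysis of saturation modes. We also show that the
lateral bound need not be assumed for a strictly dissipative hull with
bounded disturbances, and that it cannot be omitted in general.
\end{abstract}

\section{Introduction}

A boat driven by a single rotating thruster has three degrees of freedom and
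two inputs, both of which saturate. Its hydrodynamics and the forces of wind
and waves are rarely known well. This makes it a natural application of
funnel control \cite{irs} and prescribed performance control (PPC)
\cite{br}, which confine tracking errors to user-defined envelopes without a
model of the plant. A PPC design for underactuated underwater vehicles was
given in \cite{bkhk}. Lapandi\'c, Verginis, Dimarogonas and Wahlberg
\cite{lvdw} designed a cascaded PPC law for an unmanned surface vehicle (USV)
with input constraints, coupled it with a motion planner, and tested it in
open water. The safety of their scheme rests on the stability result
\cite[Theorem~1]{lvdw}, which is the subject of this paper.

Funnel control with saturation has been studied under feasibility
inequalities in \cite{it,hir}. The usual argument there is that an error
close to the funnel boundary cannot move outward. The bang-bang funnel
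controller \cite{lt} shows that two extreme input values are enough for such
an argument. The work closest to ours in technique is \cite{dj}, where a
boundary argument is applied to a two-stage PPC law for fully actuated
Euler--Lagrange systems. Other designs widen the funnels during saturation
\cite{berger,gkesoulis}. These results concern other controllers and do not
cover the coupled thrust and rudder of \cite{lvdw}, but the sign test used
below belongs to this literature and is not new.

In this paper, we prove the theorem of \cite{lvdw} with that test and the
continuation theorem for differential equations. Two observations make this
possible. First, the hypotheses already bound the uncertain terms in the two
velocity loops, so these loops can be treated before anything is known about
the position loops. Second, a large surge error forces full thrust and, once
the surge error is bounded, a large yaw error forces full rudder. In each
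velocity loop, therefore, only one actuator state has to be examined.

Our contributions are 1) a short, self-contained proof of the theorem under
its four stated conditions and the bound on the lateral force used in its
original proof, 2) a still shorter proof, without that bound, for strictly
dissipative hulls with bounded disturbances, and 3) an example showing that
the four conditions alone do not imply boundedness. The example is the reason
why we move the lateral bound from the proof into the statement.

In comparison, the proof in \cite{lvdw} works from the position loops inward.
It differentiates five Lyapunov functions, invokes an ultimate boundedness
theorem, and bounds the derivatives of the velocity references. It then
separates two saturation modes in surge and three in yaw, and carries an
auxiliary threshold on the sway velocity. The sign test replaces the Lyapunov
estimates, and the other steps disappear. We retain from \cite{lvdw} the
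error coordinates, the lower bound on the cosine of the heading error, and
the use of a maximal solution, which follows \cite{br}.

Section~II describes the model and the objective. Section~III recalls the
controller and proves the theorem. Section~IV examines the lateral bound, and
Section~V concludes.

\section{Problem Formulation}

The model is that of \cite{lvdw}. The state $x=(p,\psi,u,v,r)$ consists of
the position $p\in\mathbb{R}^2$, the heading $\psi$, which we lift to
$\mathbb{R}$, and the surge, sway and yaw velocities. It obeys
\begin{subequations}\label{eq:model}
\begin{align}
 \dot p &= R(\psi)[u,v]^T, \qquad \dot\psi=r, \label{eq:kin}\\
 m\dot u &= f_u(x,t)+X, \label{eq:surge}\\
 m\dot v &= -k_v v+f_v(x,t)+Y, \label{eq:sway}\\
 I_z\dot r &= f_r(x,t)+N, \label{eq:yaw}
\end{align}
\end{subequations}
where $R(\psi)$ is the planar rotation by $\psi$ and $m,I_z,k_v>0$. The
unknown functions $f_u,f_v,f_r$ are continuous, and locally Lipschitz in $x$.
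The thrust $F_T\in[0,\bar F_T]$ and the rudder angle
$\alpha_r\in[-\bar\alpha_r,\bar\alpha_r]$, with $0<\bar\alpha_r\le\pi/6$,
produce
\begin{equation*}
 X=F_T\cos\alpha_r,\quad Y=F_T\sin\alpha_r,\quad N=\Delta_x Y.
\end{equation*}
We take $\Delta_x>0$, as condition \eqref{eq:Hr} below requires.

The reference $p_\des:[0,\infty)\to\mathbb{R}^2$ is of class $C^2$, and
$\dot p_\des$, $\ddot p_\des$ are bounded. The distance error $e_d$, heading
error $\psi_e\in(-\pi,\pi]$ and orientation error $e_o$ are defined by
\begin{gather*}
 p_\des-p=e_d\,n,\qquad e_d>0,\qquad n=[\cos\theta,\sin\theta]^T,\\
 \psi_e\equiv\psi-\theta \pmod{2\pi},\qquad e_o=\sin\psi_e .
\end{gather*}
For $i\in\{d,o,u,r\}$, the performance functions are
\begin{equation*}
 \rho_i(t)=(\rho_{i,0}-\rho_{i,\infty})e^{-l_it}+\rho_{i,\infty},
\end{equation*}
with $\rho_{i,0}\ge\rho_{i,\infty}>0$ and $l_i\ge0$. As in \cite{lvdw}, they
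satisfy $\rho_{o,0}<1$ and $\rho_d(t)>\rmin$ for a constant $\rmin>0$.

\begin{problem}
Show that, under the conditions used in \cite{lvdw}, the controller of that
paper keeps the closed-loop signals bounded and achieves, for all $t\ge0$,
\begin{equation}\label{eq:goal}
 \rmin<e_d(t)<\rho_d(t),\qquad |e_o(t)|<\rho_o(t).
\end{equation}
\end{problem}

\section{Main Results}

\subsection{Transformed dynamics}

Resolving $\dot p_\des-\dot p$ along $n$ and normal to $n$, and using
\eqref{eq:kin}, we obtain
\begin{subequations}\label{eq:polar}
\begin{align}
 \dot e_d&=-u\cos\psi_e+v\sin\psi_e+n^T\dot p_\des, \label{eq:ed}\\
 \dot e_o&=(r-\dot\theta)\cos\psi_e, \label{eq:eo}\\
 e_d|\dot\theta|&\le\|\dot p_\des\|+|u|+|v|. \label{eq:theta}
\end{align}
\end{subequations}

\subsection{Control Design}

The controller of \cite{lvdw} uses the normalized errors
\begin{equation}\label{eq:xi}
\begin{aligned}
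 \xi_d&=\frac{2e_d-\rho_d-\rmin}{\rho_d-\rmin}, &
 \xi_o&=\frac{e_o}{\rho_o},\\
 \xi_u&=\frac{u-u_\des}{\rho_u}, &
 \xi_r&=\frac{r-r_\des}{\rho_r},
\end{aligned}
\end{equation}
with funnels chosen so that $|\xi_i(0)|<1$. With
$\varepsilon_i=\atanh\xi_i$ and gains $k_i>0$, it sets
\begin{equation}\label{eq:refs}
\begin{aligned}
 u_\des&=k_d\varepsilon_d, & r_\des&=-k_o\varepsilon_o,\\
 X_\des&=-k_u\varepsilon_u, & N_\des&=-k_r\varepsilon_r .
\end{aligned}
\end{equation}
Substituting $u=u_\des+\rho_u\xi_u$ and $r=r_\des+\rho_r\xi_r$ into
\eqref{eq:surge}, \eqref{eq:yaw}, \eqref{eq:ed} and \eqref{eq:eo} gives
\begin{subequations}\label{eq:loop}
\begin{align}
 m\rho_u\dot\xi_u&=X+\delta_u, \label{eq:Lu}\\
 I_z\rho_r\dot\xi_r&=N+\delta_r, \label{eq:Lr}\\
 \tfrac12(\rho_d-\rmin)\dot\xi_d
   &=-k_d\varepsilon_d\cos\psi_e+\delta_d, \label{eq:Ld}\\
 \rho_o\dot\xi_o&=-k_o\varepsilon_o\cos\psi_e+\delta_o, \label{eq:Lo}
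\end{align}
\end{subequations}
where
\begin{align*}
 \delta_u&=f_u(x,t)-m(\dot u_\des+\dot\rho_u\xi_u),\\
 \delta_r&=f_r(x,t)-I_z(\dot r_\des+\dot\rho_r\xi_r),\\
 \delta_d&=v\sin\psi_e-\rho_u\xi_u\cos\psi_e+n^T\dot p_\des
           -\tfrac12\dot\rho_d(1+\xi_d),\\
 \delta_o&=(\rho_r\xi_r-\dot\theta)\cos\psi_e-\dot\rho_o\xi_o .
\end{align*}

\subsection{Handling input constraints}

Let $\sat_{[a,b]}$ be the projection onto $[a,b]$, and let
$k_\alpha=k_r/(\Delta_xk_u)$. The applied inputs are
\begin{subequations}\label{eq:inputs}
\begin{align}
 \alpha_r&=\sat_{[-\bar\alpha_r,\bar\alpha_r]}
   \bigl(\arctan(k_\alpha\varepsilon_r/\varepsilon_u)\bigr),
   \label{eq:rudder}\\
 F_T&=\sat_{[0,\bar F_T]}\bigl(-k_u\varepsilon_u/\cos\alpha_r\bigr).
   \label{eq:thrust}
\end{align}
\end{subequations}
The thrust is positive exactly when $\xi_u<0$. The closed-loop vector field
is continuous, and locally Lipschitz in $x$, on the open subset
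\begin{equation*}
 \Omega=\{(x,t):\ \max\nolimits_i|\xi_i|<1,\ \ \xi_u<0,\ \ \cos\psi_e>0\}
\end{equation*}
of $\mathbb{R}^6\times[0,\infty)$. If $F_T(0)>0$ and $|\psi_e(0)|<\pi/2$,
then $(x(0),0)\in\Omega$. The only result we quote is the existence and
continuation theorem \cite[Ch.~II]{hartman}: there is a unique maximal
solution in $\Omega$, defined on an interval $J=[0,t_{\max})$, and if
$t_{\max}<\infty$, its graph lies in no compact subset of $\Omega$.

\subsection{Stability}

By the closed-loop signals we mean the transformed state $(e_d,e_o,u,v,r)$,
the errors $\xi_i$ and $\varepsilon_i$, the signals \eqref{eq:refs}, and the
inputs \eqref{eq:inputs} before and after saturation.

\begin{thm}\label{thm:main}
Let the USV \eqref{eq:model} be controlled by \eqref{eq:xi}, \eqref{eq:refs}
and \eqref{eq:inputs}, with $|\xi_i(0)|<1$. Suppose that there are positive
constants $\Flow,\bar F_u,\bar F_r$ such that, initially and throughout $J$,
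\begin{subequations}\label{eq:H}
\begin{align}
 \Flow&\le F_T, \label{eq:HF}\\
 |\delta_u|\le\bar F_u&\le\bar F_T\cos\bar\alpha_r, \label{eq:Hu}\\
 |\delta_r|\le\bar F_r&\le\Delta_x\Flow\sin\bar\alpha_r, \label{eq:Hr}\\
 |\psi_e(0)|&<\pi/2. \label{eq:Hpsi}
\end{align}
\end{subequations}
Suppose also that, for some constant $\bar F_v$ of any size,
\begin{equation}\label{eq:Hv}
 |f_v(x,t)+Y|\le\bar F_v \quad\text{on } J.
\end{equation}
Then $t_{\max}=\infty$, the bounds \eqref{eq:goal} and $|\psi_e(t)|<\pi/2$
hold for all $t\ge0$, and all closed-loop signals are bounded. The same is
true if \eqref{eq:Hv} is replaced by boundedness of $v$ on $J$.
\end{thm}

\begin{rem}
Conditions \eqref{eq:H} are the four conditions of \cite[Theorem~1]{lvdw}. We
have inserted the definitions of $\bar F_u$ and $\bar F_r$, which are given
in the proof there as bounds on $|\delta_u|$ and $|\delta_r|$ along the
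maximal solution. As in \cite{lvdw}, equality is allowed in
\eqref{eq:HF}--\eqref{eq:Hr}.
\end{rem}

\begin{rem}
The bound \eqref{eq:Hv} is not displayed in the statement in \cite{lvdw}. It
enters in the proof, where $\bar F_v$ is introduced on the ground that $f_v$
is uniformly bounded. That proof writes the unsaturated value
$N_\des/\Delta_x$ for $Y$. Both are bounded, the former by Part~I below, so
either form says that $f_v$ is bounded along the solution.
Proposition~\ref{prop:example} shows that this premise cannot simply be
dropped. Moreover, boundedness of $v$ is part of the conclusion, so the last
sentence of Theorem~\ref{thm:main} covers every case in which the statement
in \cite{lvdw} is true.
\end{rem}

\begin{rem}
We do not require $p_\des$ to be bounded. By \eqref{eq:goal}, $p$ is bounded
exactly when $p_\des$ is. The proof also bounds the right-hand sides of
\eqref{eq:Ld} and \eqref{eq:Lo}. Hence $\dot r_\des$ is bounded, and so is
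$\dot u_\des$ if $\rho_{d,\infty}>\rmin$.
\end{rem}

\noindent\hspace{2em}{\itshape Proof of Theorem~\ref{thm:main}:}
We use the following sign test. For $y\in C^1(J)$ and $L\ge0$,
\begin{equation}\label{eq:test}
\begin{gathered}
 \text{if } y\dot y\le0 \text{ whenever } |y|>L,\\
 \text{then } |y|\le B:=\max\{|y(0)|,L\} \text{ on } J.
\end{gathered}
\end{equation}
Indeed, if $|y(t_1)|>B$, let $t_0$ be the last time before $t_1$ at which
$|y|\le B$. Then $y^2$ is nonincreasing on $[t_0,t_1]$, a contradiction. Note
that $\dot\varepsilon_i$ has the sign of $\dot\xi_i$, and hence of the
corresponding right-hand side in \eqref{eq:loop}.

\smallskip
\underline{\textbf{Part I:}} \emph{Surge and yaw.}
Recall that $\varepsilon_u<0$ on $J$. Whenever
$|\varepsilon_u|>\bar F_T/k_u$, \eqref{eq:thrust} gives $F_T=\bar F_T$, so
\begin{equation*}
 X\ge\bar F_T\cos\bar\alpha_r\ge|\delta_u|
\end{equation*}
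by \eqref{eq:Hu}. Then $\dot\varepsilon_u\ge0$ by \eqref{eq:Lu}, and
\eqref{eq:test} yields
\begin{equation*}
 |\varepsilon_u|\le\bar\varepsilon_u
 :=\max\{|\varepsilon_u(0)|,\bar F_T/k_u\}.
\end{equation*}
Consequently, whenever
$|\varepsilon_r|>\bar\varepsilon_u\tan(\bar\alpha_r)/k_\alpha$,
\eqref{eq:rudder} gives $\alpha_r=-\bar\alpha_r\sgn\varepsilon_r$, so
\begin{equation*}
 N\sgn\varepsilon_r=-\Delta_xF_T\sin\bar\alpha_r\le-|\delta_r|
\end{equation*}
by \eqref{eq:HF} and \eqref{eq:Hr}. Then
$\varepsilon_r\dot\varepsilon_r\le0$ by \eqref{eq:Lr}, and \eqref{eq:test}
bounds $\varepsilon_r$.

\smallskip
\underline{\textbf{Part II:}} \emph{Sway, distance and orientation.}
On $J$ we have $\cos\psi_e>0$ and $|\sin\psi_e|<\rho_{o,0}$, so
\begin{equation*}
 \cos\psi_e\ge c:=(1-\rho_{o,0}^2)^{1/2}>0.
\end{equation*}
By \eqref{eq:sway}, the test with $L=\bar F_v/k_v$ bounds $v$. This is the
only use of \eqref{eq:Hv}. Since $\xi_i$, $\rho_i$, $\dot\rho_i$ and
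$\dot p_\des$ are bounded, $\delta_d$ is now bounded.

By \eqref{eq:Ld}, the test with $L=\sup_J|\delta_d|/(k_dc)$ bounds
$\varepsilon_d$, and hence $u=k_d\varepsilon_d+\rho_u\xi_u$. Since
$e_d>\rmin$, \eqref{eq:theta} then bounds $\dot\theta$, and hence $\delta_o$.

By \eqref{eq:Lo}, the test with $L=\sup_J|\delta_o|/(k_oc)$ bounds
$\varepsilon_o$, and hence $r=-k_o\varepsilon_o+\rho_r\xi_r$. All closed-loop
signals are thus bounded on $J$.

\smallskip
\underline{\textbf{Part III:}} \emph{Continuation.}
Every inequality defining $\Omega$ holds on $J$ with a uniform margin: each
$\varepsilon_i$ is bounded, $\cos\psi_e\ge c$, and
$-k_u\varepsilon_u\ge\Flow\cos\bar\alpha_r$ by \eqref{eq:thrust} and
\eqref{eq:HF}. If $t_{\max}$ were finite, then $x$ would be bounded by
\eqref{eq:kin}, and the closure of its graph would be a compact subset of
$\Omega$. This is impossible, so $t_{\max}=\infty$. Finally, \eqref{eq:goal}
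and $|\psi_e|<\pi/2$ hold everywhere in $\Omega$.\hfill$\square$

\section{The Lateral Bound}

The sway velocity of an underactuated ship cannot be commanded independently,
and its boundedness is commonly derived from damping or taken as a separate
hypothesis \cite{li}. We first show that the standard energy estimate for
marine craft \cite{fossen} can take the place of both \eqref{eq:Hv} and the
three tests in Part~II.

\begin{cor}\label{cor:passive}
Let $\nu=[u,v,r]^T$, and suppose that \eqref{eq:surge}--\eqref{eq:yaw} have
the form
\begin{equation*}
 M\dot\nu+C(\nu)\nu+D(\nu)\nu=[X,Y,N]^T+\tau_d,
\end{equation*}
where $M=M^T$ is constant and positive definite, $\nu^TC(\nu)\nu=0$,
$\nu^TD(\nu)\nu\ge\lambda\|\nu\|^2$ for some $\lambda>0$, and $\tau_d$ is
bounded. Then Theorem~\ref{thm:main} holds without \eqref{eq:Hv}.
\end{cor}

\noindent\hspace{2em}{\itshape Proof:}
The inputs are saturated, so the right-hand side has norm at most some
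constant $b$. The energy $E=\frac12\nu^TM\nu$ satisfies
$\dot E\le\|\nu\|(b-\lambda\|\nu\|)$, which is negative whenever
$E>\|M\|b^2/(2\lambda^2)$. By \eqref{eq:test}, $\nu$ is bounded. Hence so are
$k_d\varepsilon_d=u-\rho_u\xi_u$ and $k_o\varepsilon_o=\rho_r\xi_r-r$.
Parts~I and~III apply unchanged.\hfill$\square$

\smallskip
For general dynamics, some premise on the sway motion is needed. The
functions in the next example are smooth and independent of time, so they
meet the regularity conditions placed on $f_u,f_v,f_r$ in
\cite[Sec.~II]{lvdw}.

\begin{prop}\label{prop:example}
For $f_u=0$, $f_v=v+1$ and $f_r=-1$, there are parameters, a bounded
admissible reference and a closed-loop solution for which \eqref{eq:H} holds
on $[0,\infty)$, while $u$, $v$ and $r$ are unbounded.
\end{prop}

\noindent\hspace{2em}{\itshape Proof:}
Take constant funnels and
\begin{gather*}
 m=I_z=k_v=k_d=k_o=k_r=1,\quad k_u=1/\atanh\tfrac12,\\
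 \Delta_x=4,\quad \bar F_T=2,\quad \bar\alpha_r=\pi/6,\\
 \rmin=1,\quad \rho_d=\sqrt2,\quad \rho_o=1/\sqrt2,\quad \rho_u=\rho_r=2.
\end{gather*}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, so that
$\dot p=(u+\ju v)e^{\ju\psi}$. The motion
\begin{gather*}
 p=-\sqrt2\,e^{-\ju t^2/2},\qquad \psi=\pi/4-t^2/2,\\
 u=v=t,\qquad r=-t
\end{gather*}
solves \eqref{eq:model} with $F_T=1$ and $\alpha_r=0$. Define
\begin{align*}
 a(t)&=1+\tfrac12(\sqrt2-1)\bigl(1+\tanh(t+1)\bigr),\\
 \beta(t)&=\arcsin\bigl(\tanh(t)/\sqrt2\bigr),
\end{align*}
and let $p_\des=p+ae^{\ju(\psi-\beta)}$. Then $p_\des=e^{-\ju t^2/2}w$, where
$w=ae^{\ju(\pi/4-\beta)}-\sqrt2$. Since $w$, $\dot w$ and $\ddot w$ are
$O(e^{-2t})$, the reference and its first two derivatives are bounded.

Along this motion $e_d=a$ and $\psi_e=\beta$, so
\begin{equation*}
 \varepsilon_d=t+1,\quad \varepsilon_o=t,\quad
 \xi_u=-\tfrac12,\quad \xi_r=0 .
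\end{equation*}
The law \eqref{eq:inputs} therefore returns $F_T=1$ and $\alpha_r=0$, and the
motion is a closed-loop solution in $\Omega$. It has $\delta_u=-1$,
$\delta_r=0$ and $\psi_e(0)=0$. Thus \eqref{eq:H} holds with $\Flow=1$,
$\bar F_u=1$ and $\bar F_r=2$.\hfill$\square$

\smallskip
The example does not rely on cancellation within $\delta_u$ or $\delta_r$:
the same constants bound the sums of the absolute values of their terms.

\section{Conclusion}

We proved the stability theorem of \cite{lvdw}, with the lateral bound of its
original proof made explicit, by applying one sign test to surge, yaw, sway,
distance and orientation in turn. Only full thrust and full rudder had to be
examined. The lateral bound need not be assumed for a strictly dissipative
hull with bounded disturbances, but it cannot be omitted in general. As in
\cite{lvdw}, conditions \eqref{eq:HF}--\eqref{eq:Hr} are imposed along the
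solution. Deriving them from the plant data and the initial state alone is a
separate problem that we have not addressed.

\end{document}
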